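\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\myparagraph}[1]{\smallskip\par\noindent\textbf{#1}\quad}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\EMD}{\mathrm{EMD}}
\newcommand{\POS}{\mathrm{POS}}
\newcommand{\IND}{\mathrm{IND}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\UN}{\mathrm{UN}}
\newcommand{\ID}{\mathrm{ID}}
\newcommand{\Sp}{\mathrm{Spear}}
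\newcommand{\sw}{\mathrm{swap}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}

\title{Isomorphic Distances from Frequency Matrices:\\ Extremes, Typical Elections, and Preference Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maps of elections compare frequency matrices as a substitute for computing the NP-hard isomorphic distances. We determine what this substitution loses when the matrices are \emph{spread}, i.e., when two random voters rarely put a random candidate in exactly the same position. This forces the numbers $n$ of voters and $m$ of candidates to be large, and our results hold for normalized distances, up to vanishing additive errors. For all but an exponentially small fraction of the pairs of elections with given spread matrices, the isomorphic Spearman distance is an explicit function of the matrices and of~$n$. So is the isomorphic swap distance, provided that $\ln m=o(n)$. The positionwise distance is the \emph{smallest} Spearman distance that two spread matrices allow. If each of $n$ and $m$ is subexponential in the other, then the typical Spearman distance is the \emph{largest} one that they allow, and it is computable in polynomial time. Finally, for the Mallows, independent-utility, Walsh, and GS/caterpillar distributions, the positionwise distance equals the isomorphic Spearman distance between the distributions themselves, up to $O(\sqrt{\ln m/m})$. This yields a guarantee for learning these models from frequency matrices.
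\end{abstract}

\section{Introduction}

Experimental work in computational social choice needs a way to say how similar two elections are. The most faithful measures in use are the \emph{isomorphic swap and Spearman distances} \citep{similar}: One matches the candidates and the voters of the two elections so that the matched votes are as close as possible. Both distances are NP-hard to compute. Hence the ``map of elections'' of \citet{map} and \citet{compass} replaces each election with its \emph{frequency matrix}, which records how often each candidate takes each position, and compares these matrices using the \emph{positionwise distance}. \citet{source} went further. They represented a whole vote distribution by its expected frequency matrix, drew a ``skeleton map'' of such matrices, and proposed to fit a model to an election by minimizing the positionwise distance.

All of this presumes that frequency matrices retain what the isomorphic distances measure, and the evidence is mixed. On the one hand, \citet{understanding} found experimentally that the positionwise and swap distances give similar maps (see also \citealp{drawing}). On the other hand, very different elections can share a matrix. \citet{position} asked how much information the matrix contains and how far apart the elections that realize it are. They proved that counting these elections is \#P-complete and, having no uniform sampler, resorted to a heuristic one. It found large distances between elections that occupy a single point of the map.

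Thus two questions underlie the framework. Given two frequency matrices, what can the isomorphic distance between their elections be, and what is it typically? Given two vote distributions, does their distance on the skeleton map say how similar their votes are?

\myparagraph{Our Contribution.}
We answer the first question for \emph{spread} matrices, where the probability that two random voters give a random candidate the same position tends to zero. We answer the second one for several standard distributions. Below, there are $n$ voters and $m$ candidates, distances are normalized to be of constant order, and equalities hold up to additive $o(1)$ terms.

Our main result is that \emph{spread frequency matrices determine the isomorphic distance of almost all their elections} (Theorem~\ref{thm:main}). The exceptional pairs form an $e^{-\Omega(nm)}$ fraction. For the Spearman distance this holds however $n$ and $m$ compare, and for the swap distance we require that $\ln m=o(n)$. Under the latter condition, the formula resembles the positionwise distance, except that the transport plans between the matrices' columns may carry only $(\ln n)/m$ nats of mutual information on average.

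Second, we find the smallest and the largest Spearman distances that two spread matrices allow (Section~\ref{sec:extremes}). The smallest is the positionwise distance. If $\ln m=o(n)$, then the largest is another polynomial-time computable quantity, which we call $\IND$. If also $\ln n=o(m)$, then almost all pairs attain the largest value. In particular, two random elections with the same spread matrix are then as far apart as this matrix permits. An example shows that spreadness cannot be dropped.

Third, we show that for many distributions the skeleton map is asymptotically exact (Section~\ref{sec:distributions}). These include the Mallows model with any dispersion, all models with independent continuous utilities (such as the Plackett--Luce and Thurstone ones), and the Walsh and GS/caterpillar distributions. For large $m$, the positionwise distance between two samples of $O(1/\eps^2)$ votes estimates the isomorphic Spearman distance between the underlying distributions to within~$\eps$. In contrast, for $\ln m=o(n)$, the isomorphic distance between the samples can need $(1/\eps)^{\Omega(m)}$ votes to do so. We also obtain a guarantee for the learning method of \citet{source}.

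The key step is Theorem~\ref{thm:domination}. It says that a uniformly random election with a given spread matrix behaves, after rounding the positions, as if all its $nm$ positions were independent. Its proof combines the van der Waerden bound with the entropy method of \citet{radhakrishnan}, in the form developed by \citet{linial}; \citet{kwan} used such counting bounds to study random Steiner triple systems. Information-constrained transport was studied by \citet{cuturi} and \citet{bai}. Its connection to exponentially large samples from product measures goes back to rate--distortion theory \citep{cover} and was recently used by \citet{liu}, and we do not claim it as new. However, we need it for matchings, for nonlinear costs, and with failure probability $e^{-\Omega(nm)}$, so we give a full proof.

\section{Preliminaries}\label{sec:prelim}

We write $[t]$ for $\{1,\ldots,t\}$ and $S_t$ for the set of permutations of $[t]$. For a vector or an array $z$, by $\|z\|$ we mean the \emph{average} absolute value of its entries.

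\myparagraph{Elections and Frequency Matrices.}
The candidate set is $[m]$. We record a vote as the vector $x\in[0,1]^m$ with $x_c=\pos(c)/m$. An election is an $n\times m$ array $E$ whose rows $E_1,\ldots,E_n$ are votes. In its \emph{frequency matrix} $X$, entry $X_{ic}$ is the fraction of votes that rank $c$ in position $i$. We view column $X_c$ as a probability distribution on $\{1/m,\ldots,1\}$. We call $E$ a \emph{realization} of $X$, and we call $X$ an \emph{$n$-voter matrix}. By K\H{o}nig's edge-coloring theorem, these are exactly the bistochastic matrices for which $nX$ is integral. A \emph{random realization} of $X$ is drawn uniformly from all its $n$-voter realizations. The frequency matrix of a vote distribution is defined analogously. The identity matrix is denoted $\ID$, and the matrix with all entries $1/m$ is denoted $\UN$. For $\sigma\in S_m$, a superscript $\sigma$ means that the candidates are permuted, e.g., $Y^\sigma_c=Y_{\sigma(c)}$.

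\myparagraph{Spread Matrices.}
The \emph{collision probability} of a frequency matrix $X$ is
\[
 s(X)=\textstyle\frac1m\sum_{i,c}X_{ic}^2 .
\]
It is at most the largest entry of $X$. A sequence of matrices is \emph{spread} if $s(X)\to0$. For an $n$-voter matrix we have $s(X)\ge\max(1/n,1/m)$, so spreadness implies that $n,m\to\infty$.

\myparagraph{Isomorphic Distances.}
For two votes, let $d_\Sp(x,y)=\|x-y\|$, and let $d_\sw(x,y)$ be the number of pairs of candidates that they order differently, divided by $m^2$. For either choice of $d$, the isomorphic distance between two $n$-voter elections is
\[
 d(E,F)=\min_{\sigma\in S_m}\ \min_{\tau\in S_n}\ \textstyle\frac1n\sum_{v\in[n]}d\bigl(E_v,F^\sigma_{\tau(v)}\bigr).
\]
For two vote distributions, $d(\calD,\calD')$ is the minimum of $\Ex\,d(x,y^\sigma)$ over $\sigma$ and over all couplings of $x\sim\calD$ and $y\sim\calD'$. This is a pseudometric. By Birkhoff's theorem, it equals $d(E,F)$ when $\calD$ and $\calD'$ are the empirical distributions of $E$ and $F$.

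\myparagraph{Positionwise Distance and Its Independent Variant.}
For distributions $\mu,\nu$ on $[0,1]$, the Earth mover's distance $\EMD(\mu,\nu)$ is the minimum of $\Ex|a-b|$ over all couplings of $a\sim\mu$ and $b\sim\nu$. Put $\rho(X,Y)=\frac1m\sum_c\EMD(X_c,Y_c)$. The positionwise distance is the pseudometric $\POS(X,Y)=\min_\sigma\rho(X,Y^\sigma)$; this is the raw distance of \citet{map} divided by $m^2$. We apply it to elections and distributions through their matrices. Replacing optimal couplings with independent ones gives
\[
 \IND(X,Y)=\min_{\sigma\in S_m}\ \textstyle\frac1m\sum_c\ \Ex_{(a,b)\sim X_c\otimes Y_{\sigma(c)}}|a-b| .
\]
Like $\POS$, this is an assignment problem. Let $g(X)=\frac1m\sum_c\int_0^1X_c[0,t]\,(1-X_c[0,t])\,dt$. By integrating over $t$ the probability that $t$ separates $a$ from $b$, we get the energy-distance identity
\begin{equation}\label{eq:energy}
 \IND(X,Y)=g(X)+g(Y)+\min_{\sigma\in S_m}\frac1m\sum_c\int_0^1\bigl(X_c[0,t]-Y_{\sigma(c)}[0,t]\bigr)^2dt .
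\end{equation}

\myparagraph{Asymptotics.}
Throughout the paper,
\[
 \alpha=(\ln n)/m\qquad\text{and}\qquad\beta=(\ln m)/n .
\]
Note that $n!\le e^{\alpha nm}$ and $m!\le e^{\beta nm}$, and that $\min(\alpha,\beta)\to0$ whenever $n,m\to\infty$. Limits refer to arbitrary sequences of instances; in particular, the matrices need not converge in any sense. For a random variable $Z$ and a number $z$, both depending on the instance, we write $Z\approx z$ if for each $\eps>0$ there is a $\delta>0$ such that eventually $\prob[|Z-z|>\eps]\le e^{-\delta nm}$.

\myparagraph{Tools.}
We write $\KL$ for relative entropy and $I(\gamma)$ for the mutual information of a coupling $\gamma$, both in nats. We use the inequalities of Hoeffding and Pinsker, the data-processing inequality, and the convexity of $I$ on couplings with fixed marginals. We also need the following results.
\begin{enumerate}
\item[(T1)] A $k$-regular bipartite multigraph with $m$ vertices on each side has at least $k^mm!/m^m\ge(k/e)^m$ perfect matchings \citep{egorychev,falikman}.
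\item[(T2)] If $\nu$ is a product measure on $N$ coordinates, then every $\mu$ can be coupled with $\nu$ so that the expected fraction of differing coordinates is at most $\sqrt{\KL(\mu\|\nu)/(2N)}$ \citep{marton}.
\item[(T3)] Let $Q$ be a product measure on $A^m$, where $A\subseteq[0,1]$ is finite. For $B\subseteq A^m$, let $B^\eps$ consist of the points within $\|\cdot\|$-distance $\eps$ of $B$. Then $Q(B)(1-Q(B^\eps))\le e^{-\eps^2m/2}$ \citep{mcdiarmid}.
\item[(T4)] The probability that $N$ independent draws from a finitely supported $\nu$ have empirical distribution $\mu$ is at most $e^{-N\KL(\mu\|\nu)}$ \citep[Chapter~11]{cover}.
\end{enumerate}

\section{Random Realizations of a Frequency Matrix}\label{sec:random}

The entries of a random realization are dependent, because each row is a permutation and each column has prescribed contents. We show that for spread matrices this dependence is negligible on the scale $e^{nm}$. Given a positive integer $K$, let $A_K=\{1/K,\ldots,1\}$. We write $\bar E$ for the array $E$ with all entries rounded up to $A_K$, and $\bar X_c$ for the image of $X_c$ under this rounding.

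\begin{theorem}\label{thm:domination}
Let $E$ be a random realization of an $n$-voter matrix $X$. For every $K$ and every array $B\in A_K^{n\times m}$ we have
\[
 \prob[\bar E=B]\ \le\ \exp\bigl(\pi\sqrt{Ks(X)}\;nm\bigr)\prod_{v,c}\bar X_c(B_{vc}).
\]
\end{theorem}

\begin{proof}
Form a bipartite multigraph with $nX_{ic}$ distinguishable edges between candidate $c$ and position $i$. It is $n$-regular. A proper edge coloring with colors $[n]$ gives a realization of $X$, whose $v$-th vote is the matching of color $v$. Each realization arises from exactly $\prod_{i,c}(nX_{ic})!$ colorings. Hence $\prob[\bar E=B]=N_B/N$, where $N$ counts all the colorings and $N_B$ counts those whose realization rounds to $B$. By choosing the color classes one at a time and applying (T1), we get
\begin{equation}\label{eq:lower}
 N\ \ge\ \textstyle\prod_{k=1}^n(k/e)^m\ \ge\ (n/e^2)^{nm}.
\end{equation}

Assume that $N_B>0$ and pick one of these $N_B$ colorings uniformly at random. For each \emph{cell} $(v,c)$, let $f(v,c)$ be the edge of color $v$ at candidate $c$. These edges determine the coloring. Put
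\[
 p_{vc}=\bar X_c(B_{vc})\qquad\text{and}\qquad q_{vc}=X_{\pos_v(c),c}.
\]
There are $np_{vc}$ edges at $c$ whose position rounds to $B_{vc}$; we call them \emph{eligible}. Exactly $nq_{vc}$ of them have the same endpoints as $f(v,c)$.

Give the cells independent uniform labels from $[0,1]$, and reveal the edges $f(v,c)$ in the order of decreasing labels. When we reach $(v,c)$, call an eligible edge \emph{available} if it was not revealed before and its position is not used by a revealed edge of color $v$. Let $a_{vc}$ be the number of available edges. The set of available edges is determined by what has been revealed, and it contains $f(v,c)$. So, by the chain rule for entropy, $\ln N_B\le\sum_{v,c}\Ex\ln a_{vc}$.

Condition on the coloring and on the label $t$ of $(v,c)$. Consider an eligible edge whose position $i$ differs from $\pos_v(c)$. This edge equals $f(v',c)$ for some $v'\ne v$, and vote $v$ ranks some $c'\ne c$ in position $i$. The edge is available only if the two distinct cells $(v',c)$ and $(v,c')$ both come after $(v,c)$, which has probability $t^2$. Thus the conditional expectation of $a_{vc}$ is at most $n(q_{vc}+p_{vc}t^2)$. For $r\ge0$ we have
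\[
 \int_0^1\ln(r+t^2)\,dt\ \le\ -2+\int_0^\infty\ln(1+r/t^2)\,dt\ =\ -2+\pi\sqrt r .
\]
Together with Jensen's inequality, this gives
\begin{equation}\label{eq:upper}
 \ln N_B\ \le\ \sum_{v,c}\ln(np_{vc}/e^2)+\pi\,\Ex\sum_{v,c}\sqrt{q_{vc}/p_{vc}} .
\end{equation}
Every realization satisfies $\sum_{v,c}q_{vc}=n\sum_{i,c}X_{ic}^2=nm\,s(X)$. Further, column $c$ of $B$ contains each $a\in A_K$ exactly $n\bar X_c(a)$ times, so $\sum_{v,c}1/p_{vc}\le nmK$. By the Cauchy--Schwarz inequality, the last sum in \eqref{eq:upper} is at most $nm\sqrt{Ks(X)}$. It remains to combine \eqref{eq:lower} and \eqref{eq:upper}.
\end{proof}

\section{The Closest and the Farthest Realizations}\label{sec:extremes}

In this section we consider the Spearman distance. We begin with the meaning of the positionwise distance: For spread matrices, it is the distance between their closest realizations.

\begin{theorem}\label{thm:closest}
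Let $X$ and $Y$ be $n$-voter matrices, and let $s=\max(s(X),s(Y))$. All their realizations $E$ and $F$ satisfy
\[
 \POS(X,Y)\ \le\ d_\Sp(E,F)\ \le\ \IND(X,Y),
\]
and some realizations satisfy $d_\Sp(E,F)\le\POS(X,Y)+6s^{1/5}$.
\end{theorem}

\begin{proof}
The displayed bounds are elementary. Each voter matching induces a coupling of $X_c$ and $Y_{\sigma(c)}$ for each $c$, which gives the lower bound. For a uniformly random voter matching these couplings average to the independent ones, which gives the upper bound.

For the last claim, rename the candidates so that $\POS(X,Y)=\rho(X,Y)$, and let $K=\lceil s^{-1/5}\rceil\le2s^{-1/5}$. Let $U$ and $W$ be arrays with independent entries, where $U_{vc}\sim\bar X_c$ and $W_{vc}\sim\bar Y_c$. We can couple them entrywise so that $\Ex\|U-W\|\le\rho(X,Y)+1/K$. Let $E$ be a random realization of $X$. By Theorem~\ref{thm:domination}, the relative entropy of $\bar E$ with respect to $U$ is at most $\pi\sqrt{Ks}\,nm$. So (T2) gives a coupling with
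\[
 \Ex\|E-U\|\le1/K+\sqrt{\pi/2}\,(Ks)^{1/4}.
\]
We couple a random realization $F$ of $Y$ with $W$ in the same way, and glue the three couplings. Then $\Ex\|E-F\|\le\rho(X,Y)+3/K+\sqrt{2\pi}(Ks)^{1/4}\le\rho(X,Y)+6s^{1/5}$.
\end{proof}

Next, we show that if each of $n$ and $m$ is subexponential in the other, then the \emph{upper} bound is typically attained. Only one of the two elections needs to be random and spread.

\begin{theorem}\label{thm:poly}
Let $E$ be an arbitrary $n$-voter election, with frequency matrix $X$, and let $F$ be a random realization of an $n$-voter matrix $Y$. For each $\eps>0$, with probability at least $1-e^{-2\eps^2nm}$,
\[
 0\ \le\ \IND(X,Y)-d_\Sp(E,F)\ \le\ \sqrt{(\alpha+\beta)/2}+4s(Y)^{1/5}+\eps .
\]
\end{theorem}

\begin{proof}
Let $s=s(Y)$ and $K=\lceil s^{-1/5}\rceil$, and let $W$ have independent entries $W_{vc}\sim\bar Y_c$. For fixed $\sigma$ and $\tau$, the cost $\frac1{nm}\sum_{v,c}|E_{vc}-W_{\tau(v)\sigma(c)}|$ is an average of $nm$ independent terms from $[0,1]$. Its mean is at least $\IND(X,Y)-1/K$. We apply Hoeffding's inequality, take a union bound over the $n!\,m!$ pairs of matchings, and pass from $W$ to $\bar F$ by Theorem~\ref{thm:domination}. As $\|F-\bar F\|\le1/K$, we obtain
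\[
 \prob\bigl[d_\Sp(E,F)<\IND(X,Y)-2/K-t\bigr]\le\exp\bigl((\alpha+\beta+\pi\sqrt{Ks}-2t^2)\,nm\bigr).
\]
Since $\pi\sqrt{Ks}\le4.5s^{2/5}$, it suffices to take $t=\sqrt{(\alpha+\beta)/2}+1.5s^{1/5}+\eps$.
\end{proof}

This result is constructive. Take the candidate matching that defines $\IND(X,Y)$, and then the best voter matching for it. These two assignment problems produce matchings of cost at most $\IND(X,Y)$, which is optimal up to the error in Theorem~\ref{thm:poly}.

\begin{corollary}\label{cor:farthest}
Let $X$ and $Y$ be spread $n$-voter matrices, and let $\ln m=o(n)$. The largest Spearman distance between their realizations is $\IND(X,Y)-o(1)$. In particular, the set of realizations of $X$ has diameter $2g(X)-o(1)$.
\end{corollary}

\begin{proof}
For $n\le m^4$ we use Theorem~\ref{thm:poly}, so assume that $n>m^4$. Put $q=\lfloor n/m^3\rfloor$ and $n_0=m^3-m^2$, so that $qn_0\ge n(1-2/m)$. By the theorems of Birkhoff and Carath\'eodory, $nX$ is a nonnegative combination $\sum_j\lambda_jP_j$ of at most $m^2$ permutation matrices. Taking $\lfloor\lambda_j/q\rfloor$ copies of each $P_j$ gives at least $n_0$ votes. Let $X'$ be the frequency matrix of $n_0$ of them. Then $qn_0X'\le nX$ entrywise. Hence $X'$ is spread, and its columns are within total variation $2/m$ of those of $X$. Define $Y'$ analogously.

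By Theorem~\ref{thm:poly}, $X'$ and $Y'$ have $n_0$-voter realizations at distance $\IND(X',Y')-o(1)=\IND(X,Y)-o(1)$. Repeat each of their votes $q$ times, and complete the results to realizations of $X$ and $Y$ using K\H{o}nig's theorem. This moves each empirical distribution by at most $2/m$ in total variation, so it changes the distance by at most $4/m$. The last claim follows from \eqref{eq:energy}.
\end{proof}

We have $2g(\ID)=0$ and $2g(\UN)\to1/3$. This agrees with the observation of \citet{position}, made for the swap distance and eight candidates, that realizations differ the most near $\UN$ and the least near $\ID$. Without spreadness, both extremes can be far from $\POS$ and $\IND$.

\begin{example}\label{ex:cycle}
For a cyclic ordering $z=(z_1,\ldots,z_m)$ of the positions, let $X(z)$ put candidate $c$ in each of the positions $z_c$ and $z_{c+1}$ with frequency $1/2$. The support of $X(z)$ is a single cycle. So each realization consists of the votes $c\mapsto z_c$ and $c\mapsto z_{c+1}$, in equal numbers. Call $z_{c+1}-z_c$ the \emph{step} of $c$. Let $m=6k$, let
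\[
 a=(1,\,k+1,\,2k+1,\ \ 2,\,k+2,\,2k+2,\ \ \ldots,\ \ k,\,2k,\,3k),
\]
and let $b$ be $a$ with $3k$ added to each entry. Let $z$ be $a$ followed by $b$, and let $z'$ be $a$ followed by the reverse of $b$.

All realizations of $X(z)$ are at distance zero, although $\IND(X(z),X(z))\ge1/12-o(1)$. Further, $X(z)$ and $X(z')$ share all but two columns, so their positionwise distance is at most $2/m$. Yet, all steps in $z$ are at most $k$, whereas $z'$ has $k-1$ steps equal to $2k-1$ and $k-1$ steps equal to $1-2k$. Some optimal voter matching pairs the two kinds of votes either directly or crosswise, and the latter negates the steps of $z'$. Either way, $k-1$ candidates have steps that exceed those of their partners by at least $k-1$. Hence all realizations of $X(z)$ and $X(z')$ are at Spearman distance at least $(k-1)^2/(2m^2)=1/72-o(1)$.
\end{example}

\section{Typical Distances}\label{sec:typical}

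We now allow $n$ or $m$ to be exponential in the other, and we include the swap distance. For a probability measure $\gamma$ on $[0,1]^2$, let $(a,b)$ and $(a',b')$ be independent draws from $\gamma$, and put
\[
 \Phi_\Sp(\gamma)=\Ex|a-b|,\qquad\Phi_\sw(\gamma)=\prob[a<a'\text{ and }b>b'] .
\]
For $\gamma$ uniform on the pairs $(x_c,y_c)$ of two votes, these values are $d_\Sp(x,y)$ and $d_\sw(x,y)$.

A \emph{list} is a sequence $X=(X_1,\ldots,X_m)$ of finitely supported distributions on $[0,1]$; frequency matrices are lists. Given a functional $\Phi$, two lists, and a budget $t\in[0,\infty]$, let
\[
 R_t(X,Y)=\min\Bigl\{\Phi\bigl(\textstyle\frac1m\sum_c\gamma_c\bigr)\ :\ \gamma_c\text{ is a coupling of }X_c\text{ and }Y_c,\ \ \frac1m\sum_cI(\gamma_c)\le t\Bigr\}.
\]

\begin{definition}
We put $\Delta_t(X,Y)=\min_\sigma R_t(X,Y^\sigma)$, and write $\Delta^\Sp_t$ or $\Delta^\sw_t$ to specify $\Phi$. We define $\Delta^*_t$ like $\Delta^\Sp_t$, except that we require $I(\gamma_c)\le t$ for each $c$ separately.
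\end{definition}

Both $\Delta^\Sp_t$ and $\Delta^*_t$ decrease from $\IND$, at $t=0$, to $\POS$, at $t=\infty$.

\begin{theorem}\label{thm:main}
Let $E$ and $F$ be independent random realizations of spread $n$-voter matrices $X$ and~$Y$. Let $\alpha=(\ln n)/m$ and $\beta=(\ln m)/n$.
\begin{enumerate}
\item[(a)] If $\beta\to0$, then $d_\Sp(E,F)\approx\Delta^\Sp_\alpha(X,Y)$ and $d_\sw(E,F)\approx\Delta^\sw_\alpha(X,Y)$.
\item[(b)] If $\alpha\to0$, then $d_\Sp(E,F)\approx\Delta^*_\beta(X,Y)$.
\end{enumerate}
\end{theorem}

Part (a) applies whenever $n\ge m$, and part (b) applies whenever $n\le m$. We first prove an analogous result for arrays with independent entries, and then we transfer it using Theorem~\ref{thm:domination}.

\subsection{Arrays with Independent Entries}

In this subsection $\Phi$ is any functional that is $1$-Lipschitz for the Earth mover's distance on $[0,1]^2$ with the $\ell_1$ metric. So its values differ by at most $2$. For $x,y\in[0,1]^m$, let $\Phi(x,y)$ be its value at the empirical distribution of the pairs $(x_c,y_c)$. For $n\times m$ arrays, let
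\[
 M(U,W)=\min_{\tau\in S_n}\textstyle\frac1n\sum_v\Phi(U_v,W_{\tau(v)}),\qquad M^*(U,W)=\displaystyle\min_{\sigma\in S_m}M(U,W^\sigma).
\]
The functions $\Phi(\cdot,\cdot)$, $M$, and $M^*$ are $1$-Lipschitz in each argument with respect to $\|\cdot\|$.

\begin{lemma}\label{lem:stable}
For all lists, all $t\ge0$, and all $\eps\in(0,1]$, we have
\[
 |R_t(X,Y)-R_t(X',Y')|\le\rho(X,X')+\rho(Y,Y')\quad\text{and}\quad R_t(X,Y)\le R_{t+\eps^3}(X,Y)+2\eps .
\]
\end{lemma}

\begin{proof}
Given $(a,b)\sim\gamma_c$, move $a$ along an optimal coupling of $X_c$ and $X'_c$ and, conditionally independently, move $b$ along an optimal coupling of $Y_c$ and $Y'_c$. Mutual information does not increase, and the average coupling moves by at most $\rho(X,X')+\rho(Y,Y')$. This gives the first claim.

For the second one, take optimal couplings $\gamma_c$ for budget $t+\eps^3$. If $t\ge\eps^2$, replace them with $(1-\eps)\gamma_c+\eps X_c\otimes Y_c$. By convexity, the average information becomes at most $(1-\eps)(t+\eps^3)\le t$. If $t<\eps^2$, replace them with $X_c\otimes Y_c$. In both cases the average coupling moves by at most $\eps$ in total variation; in the latter case this follows from the Pinsker and Jensen inequalities, as $\sqrt{(t+\eps^3)/2}\le\eps$. So $\Phi$ changes by at most $2\eps$.
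\end{proof}

The next lemma says that few pairs of rows are cheaper than $R_\alpha$, whereas pairs of about this cost are found everywhere. Its second part encodes a large set by a small subset, an idea that goes back to \citet{kleitman}.

\begin{lemma}\label{lem:pairs}
Fix $K$, a finite set $\calA$ of distributions on $A_K$, and $\eps\in(0,1]$. There are $\delta>0$ and $m_0$, depending only on these, such that the following holds for all $m\ge m_0$ and all $n$. Let $X,Y\in\calA^m$, and let all entries $U_{vc}\sim X_c$ and $W_{vc}\sim Y_c$ of two $n\times m$ arrays be independent. Put $R=R_\alpha(X,Y)$ and $\ell=\lceil\eps n\rceil$. With probability at least $1-e^{-\delta nm}$:
\begin{enumerate}
\item[(i)] each matching between the rows of $U$ and $W$ has fewer than $3\ell$ pairs with $\Phi<R-4\eps$;
\item[(ii)] among any $\ell$ rows of $U$ and any $\ell$ rows of $W$, there is a pair with $\Phi\le R+5\eps$.
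\end{enumerate}
\end{lemma}

\begin{proof}
Let $P=\bigotimes_cX_c$ and $Q=\bigotimes_cY_c$ be the distributions of the rows.

\emph{Part (i).} Partition the candidates into at most $|\calA|^2$ classes according to $(X_c,Y_c)$. Given rows $x$ and $y$, let $\hat\gamma_c$ be the empirical distribution of the pairs $(x_b,y_b)$ over all $b$ in the class of $c$. Let $\hat X_c$ and $\hat Y_c$ be its marginals. Call $x$ \emph{typical} if $\rho(\hat X,X)\le\eps$, and likewise for $y$. Put
\[
 T(x,y)=\textstyle\frac1m\sum_c\KL(\hat\gamma_c\,\|\,X_c\otimes Y_c).
\]
The average of the $\hat\gamma_c$ is the empirical distribution of all pairs $(x_c,y_c)$, and the average of the $I(\hat\gamma_c)$ is at most $T(x,y)$. So, if $x$ and $y$ are typical and $T(x,y)\le\alpha+\eps^3$, then Lemma~\ref{lem:stable} gives
\[
 \Phi(x,y)\ \ge\ R_{\alpha+\eps^3}(\hat X,\hat Y)\ \ge\ R-4\eps .
\]
Hence, if (i) fails, then $U$ has $\ell$ atypical rows, or $W$ has $\ell$ atypical rows, or there are $\ell$ disjoint pairs with $T>\alpha+\eps^3$.

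The sequence $(\hat\gamma_c)$ takes at most $p=(m+1)^{|\calA|^2K^2}$ values. By (T4), applied in each class, a given pair of rows has $T>\alpha+\eps^3$ with probability at most $pe^{-(\alpha+\eps^3)m}=pe^{-\eps^3m}/n$. As $\EMD$ is at most the total variation distance, (T4) and Pinsker's inequality show that a given row is atypical with probability at most $pe^{-2\eps^2m}$. There are at most $2^nn^\ell$ sets of $\ell$ disjoint pairs, and disjoint pairs are independent. For large $m$, part (i) thus fails with probability at most
\[
 2\cdot2^n(pe^{-2\eps^2m})^\ell+2^n(pe^{-\eps^3m})^\ell\ \le\ 3\cdot2^ne^{-\eps^4nm/2}.
\]

\emph{Part (ii).} Say that $x$ and $y$ are \emph{partners} if $\Phi(x,y)\le R+5\eps$. If $(x,y)$ is drawn from any product $\bigotimes_c\gamma_c$ of distributions on $A_K^2$, then Hoeffding's inequality, applied to the frequency of each point of $A_K^2$, gives
\begin{equation}\label{eq:lln}
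 \prob\bigl[\Phi(x,y)>\Phi(\textstyle\frac1m\sum_c\gamma_c)+\eps\bigr]\ \le\ 2K^2e^{-2\eps^2m/K^4}.
\end{equation}

Suppose first that $\alpha<\eps^3$. Then $R_0(X,Y)\le R+2\eps$ by Lemma~\ref{lem:stable}, so \eqref{eq:lln} bounds the probability that two independent rows are not partners. Given two sets of $\ell$ rows, pair them up in the order of their indices. It follows that (ii) fails with probability at most $4^n(2K^2e^{-2\eps^2m/K^4})^\ell$.

From now on, let $\alpha\ge\eps^3$. Put $\kappa=\eps^2/4$, $\Lambda=ne^{-\eps^3m/2}\ge1$, and $L=\lceil4\Lambda\rceil$. By (T3), if a set has product measure at least $e^{-\kappa m}$, then its $\eps$-neighborhood has measure at least $1-e^{-\kappa m}$. A \emph{cover} is a set of at most $L$ points of $A_K^m$ in which $x\sim P$ has a partner with probability at least $1-e^{-\kappa m}$. We claim that, for large $m$:
\begin{equation}\label{eq:cover}
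 \text{every set $B\subseteq A_K^m$ with $Q(B)\ge e^{-\kappa m}$ contains a cover.}
\end{equation}

To see this, take optimal couplings $\gamma_c$ for budget $\alpha-\eps^3$, and let $\Gamma=\bigotimes_c\gamma_c$. By Lemma~\ref{lem:stable}, their cost is at most $R+2\eps$. Let $G$ consist of the pairs $(x,y)$ such that
\[
 y\in B^\eps,\qquad\Phi(x,y)\le R+3\eps,\qquad\Gamma(x,y)\le\Lambda P(x)Q(y).
\]
Under $\Gamma$, each of these conditions holds with probability tending to one, uniformly in $n$, $X$, $Y$, and $B$. For the first two, this follows from (T3) and \eqref{eq:lln}. For the third one, $\ln(\Gamma(x,y)/(P(x)Q(y)))$ is a sum of $m$ independent terms, with total mean at most $(\alpha-\eps^3)m=\ln\Lambda-\eps^3m/2$. Since $u\ln^2u\le1$ on $(0,1]$, the variance of each term is bounded by a function of $K$, and Chebyshev's inequality applies. So $\Gamma(G)\ge1/2$ for large $m$.

Let $G_x=\{y:(x,y)\in G\}$. With probability at least $1/3$ over $x\sim P$, we have $\Gamma(G_x\mid x)\ge1/4$ and, hence, $Q(G_x)\ge1/(4\Lambda)$. For each such $x$, a sample of $L$ independent points from $Q$ meets $G_x$ with probability at least $1-1/e$. Thus some fixed sample meets $G_x$ for all $x$ in a set $C$ with $P(C)\ge1/5$. Discard the sample points outside $B^\eps$, and move each remaining one into $B$, by a distance of at most $\eps$. Now each $x\in C^\eps$ has a partner among them, and $P(C^\eps)\ge1-e^{-\kappa m}$. This proves \eqref{eq:cover}.

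For a set $S$ of $\ell$ rows of $U$, let $B(S)$ consist of the points $y$ that have no partner in $S$. If $Q(B(S))\ge e^{-\kappa m}$, then by \eqref{eq:cover} there is a cover in which no row from $S$ has a partner. As $L\le5\Lambda$, the number of covers is at most $K^{mL}\le e^n$ for large $m$. So this happens for some $S$ with probability at most $2^ne^ne^{-\kappa m\ell}$. Otherwise, condition on $U$. Part (ii) fails only if $\ell$ rows of $W$ lie in one of the sets $B(S)$, which has probability at most $4^ne^{-\kappa m\ell}$.

Since $\ell\ge\eps n$, all the failure probabilities sum to at most $e^{-\delta nm}$ for a suitable $\delta$ and large $m$.
\end{proof}

\begin{proposition}\label{prop:product}
Let $n,m\to\infty$, let $X$ and $Y$ be arbitrary lists, and let all entries $U_{vc}\sim X_c$ and $W_{vc}\sim Y_c$ be independent. If $\beta\to0$, then $M^*(U,W)\approx\Delta_\alpha(X,Y)$. If $\alpha\to0$ and $\Phi=\Phi_\Sp$, then $M^*(U,W)\approx\Delta^*_\beta(X,Y)$.
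\end{proposition}

\begin{proof}
Fix $\eps\in(0,1]$. Choose $K$ and a set $\calA$ of finitely many, say $k$, distributions on $A_K$, so that each distribution on $[0,1]$ is within $\EMD$ $\eps$ of a member of $\calA$. Replace each $X_c$ and $Y_c$ with such a member, and couple the old and the new entries optimally and independently. By Hoeffding's inequality, each array moves by at most $2\eps$, except with probability $e^{-2\eps^2nm}$. By Lemma~\ref{lem:stable}, $\Delta_\alpha$ and $\Delta^*_\beta$ move by at most $2\eps$ (for the latter, apply the lemma to lists of length one). So we may assume that $X,Y\in\calA^m$, and it suffices to obtain an error of $O(\eps)$.

We need a slightly more general setting, where row $v$ of $U$ has its own list $X^v\in\calA^m$, row $v$ of $W$ has its own list $Y^v\in\calA^m$, and each array uses at most $k$ distinct lists. We claim that
\begin{equation}\label{eq:types}
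 M(U,W)=\min_{\tau\in S_n}\textstyle\frac1n\sum_vR_\alpha(X^v,Y^{\tau(v)})\pm O(\eps),
\end{equation}
except with probability $k^2e^{-\delta nm}$, where $\delta>0$ depends only on $\eps$. Indeed, extend the rows that use each list to a full array of $n$ independent rows. Apply Lemma~\ref{lem:pairs}, with parameter $\eps/k^2$, to each of the at most $k^2$ pairs of lists; note that $k^2\ell\le2\eps n$ for large $n$. By part (i), in every matching all but $3k^2\ell$ pairs cost at least their value of $R_\alpha$ minus $4\eps$. This gives the lower bound. For the upper bound, take $\tau$ that attains the minimum in \eqref{eq:types}, and group its pairs according to their two lists. Within each group, rematch the rows greedily using part (ii), until fewer than $\ell$ remain on each side. Match the remaining rows arbitrarily. As the values of $\Phi$ differ by at most $2$, we obtain \eqref{eq:types}.

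If $\beta\to0$, we apply \eqref{eq:types} to $U$ and $W^\sigma$, with a single list on each side, and take a union bound over the $m!=e^{o(nm)}$ choices of $\sigma$.

If $\alpha\to0$ and $\Phi=\Phi_\Sp$, we fix a voter matching and transpose both arrays, which preserves the Spearman cost. There are now $m$ rows of length $n$, so the budget becomes $\beta$. Row $c$ of the first array has the constant list $(X_c,\ldots,X_c)$, and likewise for the second array. By convexity of $I$, for two constant lists it is optimal to use a single coupling in all coordinates. So the minimum in \eqref{eq:types} is $\Delta^*_\beta(X,Y)$. We finish with a union bound over the $n!=e^{o(nm)}$ voter matchings.
\end{proof}

\subsection{From Arrays to Elections}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Phi$ be $1$-Lipschitz and let $\beta\to0$. Fix $\eps>0$ and $K=\lceil1/\eps\rceil$. Let $U$ and $W$ be as in Proposition~\ref{prop:product}, for the lists $\bar X$ and $\bar Y$. For some $\delta>0$, the event $|M^*(U,W)-\Delta_\alpha(\bar X,\bar Y)|>\eps$ eventually has probability at most $e^{-\delta nm}$. By Theorem~\ref{thm:domination}, the same event for $(\bar E,\bar F)$ has probability at most
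\[
 \exp\Bigl(\bigl(\pi\sqrt{Ks(X)}+\pi\sqrt{Ks(Y)}-\delta\bigr)nm\Bigr),
\]
which is eventually below $e^{-\delta nm/2}$. Undoing the rounding changes each of $M^*$ and $\Delta_\alpha$ by at most $2\eps$. Hence $M^*(E,F)\approx\Delta_\alpha(X,Y)$. As $\Phi_\Sp$ is $1$-Lipschitz, this proves (a) for the Spearman distance. Part (b) follows in the same way from the second half of Proposition~\ref{prop:product}.

The functional $\Phi_\sw$ is not Lipschitz, so we smooth it. For $h>0$, let $\psi(t)=\min(1,\max(0,t/h))$ and $\Phi_h(\gamma)=\Ex[\psi(a'-a)\psi(b-b')]$. This functional is $(2/h)$-Lipschitz, so after rescaling the previous paragraph applies to it. If both marginals of $\gamma$ are uniform on $\{1/m,\ldots,1\}$, then
\[
 0\le\Phi_\sw(\gamma)-\Phi_h(\gamma)\le\prob[0<a'-a<h]+\prob[0<b-b'<h]\le2h .
\]
Pairs of votes have such marginals. So do the average couplings in the definition of $\Delta_\alpha(X,Y)$, because $X$ and $Y$ are bistochastic. Thus replacing $\Phi_\sw$ with $\Phi_h$ changes both $d_\sw(E,F)$ and $\Delta^\sw_\alpha(X,Y)$ by at most $2h$, and $h$ is arbitrary.
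\end{proof}

For $\ln m=o(n)$, we can now say how far the positionwise distance is from the typical Spearman distance. Up to $o(1)$ terms, the worst-case gap is of order $n^{-1/m}=e^{-\alpha}$.

\begin{proposition}\label{prop:gap}
All frequency matrices satisfy $0\le\Delta^\Sp_\alpha(X,Y)-\POS(X,Y)\le2n^{-1/m}$. For $X=Y=\UN$, this difference is at least $n^{-1/m}/(2e)-1/m$.
\end{proposition}

\begin{proof}
Let $K=\lfloor e^\alpha\rfloor\ge e^\alpha/2$. In each coupling $(a,b)$ that is optimal for $\POS$, resample $a$ conditionally on its rounding to $A_K$. The mutual information becomes at most $\ln K\le\alpha$, and the cost grows by at most $1/K$.

For $\UN$, by convexity we may use a single coupling, with information at most $\alpha$. Subtract independent uniform variables on $[0,1/m]$ from its two coordinates. This preserves the information, changes the cost by at most $1/m$, and gives a pair $(a,b)$ with uniform marginals on $[0,1]$. Let $H$ denote differential entropy. Then $\alpha\ge-H(b\mid a)\ge-H(b-a)\ge-\ln(2e\,\Ex|a-b|)$, since the Laplace distribution maximizes entropy for a given absolute mean.
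\end{proof}

\begin{remark}
\citet{position} count realizations as multisets of votes. Passing to the uniform distribution on multisets increases probabilities by a factor of at most $n!\le e^{\alpha nm}$ per election. So, for $\alpha\to0$, Theorem~\ref{thm:main} also holds under their convention.
\end{remark}

\section{Skeleton Map and Learning Vote Distributions}\label{sec:distributions}

We now turn from random realizations to vote distributions. Spreadness is not needed here. Its role is played by the following parameter.

\begin{definition}
Let $\calD$ be a vote distribution with frequency matrix $X$. Its \emph{defect} $\eta(\calD)$ is the minimum of $\Ex\|x-z\|$ over all couplings of $x\sim\calD$ and $z\sim\bigotimes_cX_c$.
\end{definition}

In an \emph{independent-utility model}, each candidate draws a utility from his or her own atomless distribution, independently of the others, and the vote sorts the candidates by utility. Impartial culture and the Plackett--Luce and Thurstone models are of this form. In the \emph{Mallows model} with dispersion $\phi\in[0,1]$, the probability of a vote is proportional to $\phi$ raised to the number of its inversions relative to a central vote. The \emph{Walsh} distribution is uniform over the votes that are single-peaked on a given axis. The \emph{GS/caterpillar} distribution considers the candidates in a fixed order, and puts each one in the highest or the lowest free position, according to a fair coin.

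\begin{theorem}\label{thm:defect}
Every independent-utility model, every Mallows model, and the Walsh and GS/caterpillar distributions have defect at most $4\sqrt{(1+\ln m)/m}$.
\end{theorem}

\begin{proof}
Suppose that $x\sim\calD$ is coupled with some $z\in[0,1]^m$ that has independent coordinates. Then $\eta(\calD)\le2\,\Ex\|x-z\|$, because we can independently move each $z_c$ to distribution $X_c$ at a cost of at most $\Ex|x_c-z_c|$. We construct such a vector $z$ for each model.

\emph{Independent utilities.} Let $z_c$ be the expectation of $x_c$ given the utility of $c$. Given this utility, $\pos(c)-1$ is a sum of $m-1$ independent indicators, so $\Ex|x_c-z_c|\le1/(2\sqrt m)$.

\emph{GS/caterpillar.} Given the coin of $c$, the position of $c$ is a constant plus the number of earlier candidates who were placed on top. So the same argument applies.

\emph{Walsh.} We can fill the vote from the bottom, using a fair coin to take the leftmost or the rightmost remaining candidate on the axis. The $j$-th candidate is taken at the $j$-th ``left'' or at the $(m-j+1)$-st ``right'', whichever comes first. In an infinite sequence of tosses, these two times have variances $2j$ and $2(m-j+1)$. Hence there is a constant $z_j$ with $\Ex|x_j-z_j|\le\sqrt{2m+2}/m\le2/\sqrt m$.

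\emph{Mallows.} Let the central vote be $1\succ\cdots\succ m$. We use repeated insertion \citep{doignon}: For $j=1,\ldots,m$, candidate $j$ is inserted among the previous ones in position $J_j\in[j]$. The $J_j$ are independent, and $\prob[J_j=t]$ is proportional to $\phi^{j-t}$. Let $G_j$ be the distribution function of $J_j$. Its largest jump is
\[
 a_j=1/(1+\phi+\cdots+\phi^{j-1})\ \le\ 1-\phi+1/j .
\]
Take an independent copy of this process, denoted by primes. Let $mz_j$ be the final position of candidate $j$ under the insertions $J_j,J'_{j+1},\ldots,J'_m$. Given the copy, the $z_j$ are independent. So it suffices to bound $\Ex\|x-z\|$ and then fix the best outcome of the copy.

Fix a position $i$. Let $\xi_j$ indicate that $\pos(j)\le i$, and let $N_j=\xi_1+\cdots+\xi_j$. Then $N_m=i$, and $\xi_j=1$ exactly if $J_j\le N_j$. By downward induction, $N_j$ depends only on $J_{j+1},\ldots,J_m$. Similarly, $mz_j\le i$ exactly if $J_j\le N'_j$. Put $D_j=N_j-N'_j$ and $b_j=|G_j(N_j)-G_j(N'_j)|$. Then $\Ex b_j$ is the probability that exactly one of $\pos(j)$ and $mz_j$ is at most $i$. Since $D_{j-1}=D_j-(\xi_j-\xi'_j)$ and $G_j$ is nondecreasing,
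\[
 \Ex D_{j-1}^2-\Ex D_j^2=-2\,\Ex\bigl[|D_j|b_j\bigr]+\Ex|\xi_j-\xi'_j| .
\]
We sum over $j$ and use $D_0=D_m=0$, obtaining $\sum_j\Ex[|D_j|b_j]=V_i/2$, where $V_i=\sum_j\Ex|\xi_j-\xi'_j|$. As $b_j^2\le a_j|D_j|b_j$, the Cauchy--Schwarz inequality gives $\sum_j\Ex b_j\le(\frac12V_i\sum_ja_j)^{1/2}$. Let $V=\frac1m\sum_iV_i$. Summing over $i$ and using concavity, we get
\[
 \Ex\|x-z\|\ \le\ \textstyle\frac1m\bigl(\frac12V\sum_ja_j\bigr)^{1/2}.
\]
Now $V=\frac1m\sum_j\Ex|\pos(j)-\pos'(j)|\le m$. Further, the total displacement of a vote from the central one is at most twice its number of inversions \citep{diaconis}. For $\phi<1$, the expected number of inversions is $\sum_j\Ex[j-J_j]\le m/(1-\phi)$. So $(1-\phi)V\le4$ for all $\phi$. Since $\sum_ja_j\le m(1-\phi)+1+\ln m$, we have $V\sum_ja_j\le m(5+\ln m)$, and the defect is at most $\sqrt{(10+2\ln m)/m}$.
\end{proof}

\begin{theorem}\label{thm:skeleton}
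Let $\calD$ and $\calD'$ be vote distributions with frequency matrices $X$ and $Y$ and with defects at most $\eta$. Let $E$ and $F$ be independent samples of $n$ votes from $\calD$ and $\calD'$, respectively.
\begin{enumerate}
\item[(a)] We have $0\le d_\Sp(\calD,\calD')-\POS(X,Y)\le2\eta$.
\item[(b)] We have $\Ex\,|\POS(E,F)-d_\Sp(\calD,\calD')|\le2\eta+1/\sqrt n$.
\item[(c)] If $n,m\to\infty$ and $\eta\to0$, then both parts of Theorem~\ref{thm:main} hold for $E$ and $F$, with $\approx$ weakened to mean that the difference tends to zero in probability.
\item[(d)] If $m\to\infty$ and $\eta\to0$, then $d_\sw(\calD,\calD')=\Delta^\sw_\infty(X,Y)+o(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Each coupling of the votes induces couplings of the columns, which gives the lower bound. For the upper bound, couple $\bigotimes_cX_c$ and $\bigotimes_cY^\sigma_c$ optimally in each coordinate, and attach the two couplings from the definition of the defect.

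(b) At each point, an empirical distribution function has standard deviation at most $1/(2\sqrt n)$. So the expected $\rho$-distance between the frequency matrix of $E$ and $X$ is at most $1/(2\sqrt n)$, and likewise for $F$. Now we use (a) and the triangle inequality.

(c) Couple $E$ and $F$, row by row, with the arrays $U$ and $W$ from Proposition~\ref{prop:product}. For each $1$-Lipschitz $\Phi$, we have $\Ex|M^*(E,F)-M^*(U,W)|\le2\eta$. For the swap distance, we smooth $\Phi_\sw$ as in the proof of Theorem~\ref{thm:main}.

(d) Apply (c) with $n\ge m^m$ so large that the empirical distributions of $E$ and $F$ approach $\calD$ and $\calD'$ in total variation. Each coupling of two columns has information at most $\ln m\le\alpha$, so $\Delta_\alpha=\Delta_\infty$.
\end{proof}

Parts (b) and (c) reverse the usual view of the two distances. Suppose that $\ln m=o(n)$ and that we sample two elections from impartial culture. The underlying distributions are at distance zero, and the positionwise distance reports this with expected error at most $1/\sqrt n$. Yet, by Proposition~\ref{prop:gap}, the isomorphic Spearman distance between the samples is at least $n^{-1/m}/(2e)-o(1)$ with high probability. So, for comparing distributions of small defect, the cheaper distance is the one that works with few votes.

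\begin{remark}
Distributions of small defect reach every part of the map. Given any frequency matrix $X$, independently draw $y_c\sim X_c$ and then $w_c$ uniformly from $[y_c-1/m,y_c]$, and rank the candidates by increasing $w_c$. As $X$ is bistochastic, $\sum_c\prob[w_c\le t]=mt$. So both $\Ex[x_c\mid w_c]$ and $y_c$ lie in $[w_c,w_c+1/m]$. Hence this independent-utility model is within positionwise distance $1/(2\sqrt m)+1/m$ of $X$.
\end{remark}

\myparagraph{Learning.}
Given an election and a family of models, \citet{source} choose the model whose frequency matrix is closest to that of the election. By the standard argument for minimum-distance estimators \citep{yatracos}, this method also fits the votes themselves, up to renaming the candidates. The data need not come from the family.

\begin{corollary}\label{cor:learning}
Let $\calF$ be a nonempty closed family of vote distributions with defects at most $\eta$. Let $E$ consist of $n$ independent votes from an arbitrary distribution $\calD$, and let $\hat\calD\in\calF$ minimize the positionwise distance to $E$. Then
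\[
 \Ex\,d_\Sp(\calD,\hat\calD)\ \le\ 3\min_{\calD^*\in\calF}d_\Sp(\calD,\calD^*)+2\eta+1/\sqrt n .
\]
\end{corollary}

\begin{proof}
Fix $\calD^*\in\calF$. By the choice of $\hat\calD$, and since $\POS$ never exceeds $d_\Sp$,
\[
 \POS(\hat\calD,\calD^*)\le2\,\POS(E,\calD^*)\le2\,\POS(E,\calD)+2\,d_\Sp(\calD,\calD^*).
\]
By Theorem~\ref{thm:skeleton}(a), we have $d_\Sp(\calD,\hat\calD)\le d_\Sp(\calD,\calD^*)+\POS(\hat\calD,\calD^*)+2\eta$. Finally, $\Ex\,\POS(E,\calD)\le1/(2\sqrt n)$, as in the proof of Theorem~\ref{thm:skeleton}(b).
\end{proof}

\section{Summary}

We have shown that two spread frequency matrices asymptotically determine the isomorphic Spearman distance of almost all their realizations and, for $\ln m=o(n)$, also the swap distance. The positionwise distance describes the closest realizations of such matrices, whereas $\IND$ describes the typical ones when each of $n$ and $m$ is subexponential in the other. For distributions of small defect, the positionwise distance is asymptotically the Spearman distance between the distributions.

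Our error bounds are not informative for the ten-candidate elections used in most maps, and it would be useful to find the optimal rates. Section~\ref{sec:distributions} does not cover the Conitzer and GS/balanced distributions or mixtures of Mallows models, where a single random choice moves many candidates at once. We also leave open the smallest and the largest swap distances that two spread matrices allow, and the typical swap distance when $m$ is exponential in $n$.

\end{document}
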